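\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\Pr{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ks}{\mathsf K}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Overfitting and Volatility of Large-margin Classifiers:\\ An Exact Law in Proportional Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small A distorted projection plot of the training data is commonly read as a sign that a discriminant direction is volatile. This article turns that reading into an identity. Overfitting is measured by the Wasserstein distance between training and test projections, taken in a large fixed window. Volatility is measured by the largest expected inner product between the standardized direction and a standard normal vector, divided by $\sqrt n$. We assume that the dimension and the class sizes grow proportionally, and that the classes have a common covariance matrix, a bounded Mahalanobis distance, and, for example, log-concave distributions. For every rule with a bounded standardized direction, expected overfitting is asymptotically at most the volatility. Equality holds for classifiers with nonincreasing convex losses, a convex penalty and any number of parallel hyperplanes, provided that their dual weights are spread over a positive fraction of the sample. This proviso is automatic under Euclidean regularization and a well-conditioned covariance matrix. The law then covers the Support Vector Machine, Distance-weighted Discrimination and their hybrid, even with data-driven tuning. These classifiers avoid overfitting if and only if their direction can be approximated using $o(n)$ bits. We also find the shape of the distortion and its division between imbalanced classes. For spherical normal classes and equivariant Euclidean rules, the non-normality of the plot determines exactly how much alignment with the Bayes direction is lost relative to the mean difference.

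\vspace{0.15in}
\noindent\textit{KEYWORDS}: Data-piling; Distance-weighted Discrimination; High-dimensional data; Imbalanced data; Optimal transport; Support Vector Machine.}

\section{Introduction}\label{sec:intro}
A binary linear classifier assigns $x\in\R^d$ to a class according to the sign of $x^T\omega+\beta$. When $d$ is comparable to the sample size $n$, a fitted direction $\wh\omega$ is often judged by its projection plot, which displays the training values $x_i^T\wh\omega$ class by class. For the Support Vector Machine \citep[SVM;][]{CV95}, many of these values coincide. This data-piling led \citet{MTA07} to propose Distance-weighted Discrimination (DWD).

\citet{QZ13} combined the two methods in the Distance-weighted Support Vector Machine (DWSVM), and their case for it rests on projection plots. They take piling to indicate a direction that varies greatly from sample to sample. They take a non-normal plot of normal data to indicate a direction far from the Bayes direction. They also observe that, with imbalanced classes, a good-looking plot can come with a poor cutoff. The first reading is the least obvious. A plot is a one-dimensional summary of one sample, whereas volatility is a property of a $d$-dimensional sampling distribution.

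In this article we show that the two are linked by an identity. Let $\Delta$ be the quadratic Wasserstein distance between the training and the test projections, and let $\Sigma$ be the common covariance matrix of the classes. The law is
\begin{equation}\label{eq:law}
\E\,\Delta(\wh\omega)\ \approx\ \frac1{\sqrt n}\sup\E\big(g^T\Sigma^{1/2}\wh\omega\big),
\end{equation}
where the supremum is over all couplings of $\wh\omega$ with $g\sim N_d(0,I_d)$. Neither the loss nor the penalty appears in it. We assume proportional growth of $d$ and the class sizes, bounded signal and bounded directions. The classes may be log-concave, satisfy a Poincar\'e inequality, or have independent sub-exponential standardized coordinates. For non-normal classes, $\Delta$ is computed in a large fixed window.

Under these conditions, the right side of \eqref{eq:law} is a ceiling for every rule, convex or not. Every convex large-margin rule whose dual weights are spread over the sample attains the ceiling. So DWD, like SVM, overfits as much as any rule with its sampling distribution could. It spreads the displacement over all data vectors, where it is harder to see.

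The closest earlier results concern isotropic normal covariates. \citet{MZ22} proved that the largest Wasserstein distance between an empirical projection and its population law is $\sqrt{d/n}$. They also gave a supervised version, which is tight for the maximum-margin classifier. \citet{LZZ25} derived the limiting projections of SVM and logistic regression for spherical normal classes, and explained the harm to the minority class by a shared overfitting budget. \citet{ML19} described the limiting distribution of the direction for a fixed smooth loss with a ridge penalty. Special cases of \eqref{eq:law} are implicit in such formulas. For log-concave data, \citet{BM22} bounded the worst-case distance over all directions up to logarithmic factors. Our result replaces a worst-case radius by an exact quantity attached to each rule. It needs no smoothness, strong convexity or fixed tuning, and it does not use limiting equations.

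The rest of the article is arranged as follows. Section~\ref{sec:classical} describes the classifiers, and Section~\ref{sec:vol} defines overfitting and volatility. The results are in Section~\ref{sec:theory}. Section~\ref{sec:example} revisits the toy example of \citet{QZ13}, and Section~\ref{sec:conclude} concludes. Proofs are in the appendices.

\section{Classical methods}\label{sec:classical}
\subsection{Classification and Loss Functions}
The training data are $(x_i,y_i)\in\R^d\times\{+1,-1\}$, $i=1,\dots,n$, with class sizes $n_+$ and $n_-$. SVM uses the hinge loss $H_C(u)=(\sqrt C-Cu)_+$. DWD uses the loss $V_C(u)$, which equals $2\sqrt C-Cu$ for $u\le1/\sqrt C$ and $1/u$ otherwise. DWSVM attaches them to two parallel hyperplanes and minimizes
\begin{equation}\label{eq:dwsvm}
\frac1n\sum_{i=1}^n\Big\{\alpha V_{C_{dwd}}\big(y_i(x_i^T\omega+\beta_0)\big)+(1-\alpha)H_{C_{svm}}\big(y_i(x_i^T\omega+\beta)\big)\Big\},
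\end{equation}
either subject to $\|\omega\|\le1$ or with the penalty $\lambda\|\omega\|^2/2$. The cases $\alpha=0$ and $\alpha=1$ are SVM and DWD.

\subsection{Margin Rules}
A \textit{rule} is any measurable choice of $\wh\omega$ from the data, possibly randomized. Let $J:\R^d\to(-\infty,\infty]$ be nonrandom, convex and lower semicontinuous. We call $\wh\omega$ a \textit{margin rule} for $J$ if $J(\wh\omega)<\infty$ and there are data-dependent weights $a\in[0,\infty)^n$, $a\ne0$, with two properties.
\begin{description}
\item[M1] If $y_i=y_j$ and $y_ix_i^T\wh\omega<y_jx_j^T\wh\omega$, then $a_i\ge a_j$.
\item[M2] $\wh\omega$ maximizes $\sum_ia_iy_ix_i^T\omega$ over $\{\omega:J(\omega)\le J(\wh\omega)\}$.
\end{description}

These are ordinary optimality conditions. Suppose that we minimize
\[
\sum_k\sum_i\ell_{k,y_i}\big(y_i(x_i^T\omega+\beta_k)\big)
\]
with a penalty or a constraint on $J$, where the finitely many $\ell_{k,\pm}$ are finite, convex and nonincreasing. The solution also minimizes this sum over $\{J\le J(\wh\omega)\}$. Hence M1 and M2 hold with $a_i=-\sum_k\ell'_{k,y_i}$, for suitable subgradients at the solution. We have a margin rule whenever these weights do not all vanish. The losses and the tuning parameters may depend on the data. If the intercepts are free, then also $\sum_iy_ia_i=0$. For the hard-margin SVM, the Lagrange multipliers serve as weights.

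We say that the weights are \textit{spread} if
\[
\wh\rho\equiv\frac{\sum_ia_i}{\sqrt n\,\|a\|}\qquad\text{satisfies}\qquad1/\wh\rho=O_P(1).
\]
In words, the effective number of support vectors, $n\wh\rho^{\,2}$, is of order $n$. Lemma~\ref{lem:spread} verifies this for the classical methods.

\section{Projection plots and volatility}\label{sec:vol}
The labels are treated as fixed, and
\[
x_i=y_i(\mu+\Sigma^{1/2}z_i).
\]
Here $\Sigma$ is positive definite, and the $z_i$ are independent with mean zero and covariance $I_d$. Within class $\pm$ they are copies of a vector $z_\pm$. The two classes may have different shapes, and every ingredient may depend on $n$.

\subsection{Simple prototype: the mean difference}
Take balanced normal classes with $\Sigma=I_d$, and let $\wh\omega=n^{-1}\sum_iy_ix_i$. Then $\wh\omega=\mu+g/\sqrt n$, where $g=n^{-1/2}\sum_iz_i$ is standard normal. The training projections look normal. However, each class is displaced outwards from its test position by about $\|g\|^2/n\approx d/n$. The same number is $n^{-1/2}\E(g^T\wh\omega)$, which is the right side of \eqref{eq:law}. For SVM, the distortion is not a shift, and no normal vector is in sight. The following definitions allow for both facts.

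\subsection{Definitions}
For a fixed $\omega$, let $\wh P_\pm^\omega$ be the empirical law of $y_ix_i^T\omega-\mu^T\omega$ in class $\pm$. Let $P_\pm^\omega$ be its law for a new observation from that class. Write $[\cdot]_R$ for clipping to $[-R,R]$, applied to numbers, vectors or laws. With $W_2$ the quadratic Wasserstein distance, the \textit{overfitting} of $\omega$ is
\[
\Delta_R(\omega)=\Big\{\sum_{y=\pm}\frac{n_y}n\,W_2^2\big([\wh P_y^\omega]_R,[P_y^\omega]_R\big)\Big\}^{1/2}.
\]
This is the root mean square distance between matching quantiles of the training and test plots. It is nondecreasing in $R$, and we write $\Delta=\Delta_\infty$.

The \textit{volatility} of a rule is
\[
\Vol(\wh\omega)=n^{-1/2}\sup\E\big(g^T\Sigma^{1/2}\wh\omega\big).
\]
The supremum is over all joint laws in which $g\sim N_d(0,I_d)$ and $\wh\omega$ has its sampling distribution. This maximal correlation functional goes back to Fernique's work on Gaussian processes. \citet{Liu25} used it to bound generalization errors.

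\subsection{Understanding the two quantities}
\subsubsection*{Volatility and variance}
Volatility vanishes exactly for constant rules, and adding a fixed vector to a rule does not change it. If $\Gamma$ is the covariance matrix of $\Sigma^{1/2}\wh\omega$, the Cauchy--Schwarz inequality in an eigenbasis gives
\[
\Vol(\wh\omega)\le n^{-1/2}\tr\Gamma^{1/2}\le\{(d/n)\tr\Gamma\}^{1/2}.
\]
The first inequality is an equality when $\wh\omega$ is normal.

\subsubsection*{Volatility need not cause overfitting}
A uniformly random direction that ignores the data is very volatile, yet $\Delta\to0$. Equality in \eqref{eq:law} is therefore a property of the fitting method.

\subsubsection*{Necessity of the window}
Let $\mu=0$ and $\Sigma=I_d$, and let the coordinates of $z_\pm$ be independent random signs. The rule $\wh\omega=y_1x_1/\sqrt d$ has volatility $\sqrt{2d/(\pi n)}$. Its plot contains one point at $\sqrt d$, so $\Delta\ge\sqrt{d/n}-o(1)$. Without the window, the ceiling can thus fail for non-normal data.

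\section{Theoretical properties}\label{sec:theory}
We let $n\to\infty$ under the following regularity conditions, in which $L$ is a constant.
\begin{description}
\item[A1] The ratios $d/n$, $n_+/n$ and $n_-/n$ lie in $[1/L,L]$, and $\mu^T\Sigma^{-1}\mu\le L$.
\item[A2] Each of $z_+$ and $z_-$ has one of three properties. It has a log-concave density; or it satisfies the Poincar\'e inequality $\mathrm{Var}f(z)\le L\,\E\|\nabla f(z)\|^2$ for all smooth $f$; or its coordinates $\zeta$ are independent and satisfy $\E e^{|\zeta|/L}\le2$.
\item[A3] $\wh\omega^T\Sigma\wh\omega\le1$.
\end{description}
Any constant bound in (A3) reduces to this one by rescaling.

\begin{lemma}\label{lem:spread}
Suppose that (A1)--(A3) hold. The weights can be chosen to be spread in each of the following cases.
\begin{enumerate}
\item[(i)] $\wh\omega$ minimizes \eqref{eq:dwsvm} with fixed $\alpha\in(0,1]$, $C_{dwd}$ and $C_{svm}$, under a penalty or constraint on any $J$.
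\item[(ii)] $\wh\omega$ is any margin rule for $J(\omega)=\|\omega\|$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.
\end{enumerate}
\end{lemma}
Case (i) includes sparse versions of DWD and DWSVM. Case (ii) includes the hard-margin SVM and tuning by cross-validation.

\subsection{Overfitting equals volatility}
We first state the ceiling and then the main result.

\begin{theorem}\label{thm:ceiling}
Suppose that (A1)--(A3) hold. For every rule and every fixed $R<\infty$,
\[
\E\,\Delta_R(\wh\omega)\le\Vol(\wh\omega)+o(1).
\]
For normal classes this also holds with $R=\infty$.
\end{theorem}

\begin{theorem}\label{thm:law}
Suppose that (A1)--(A3) hold. For every margin rule with spread weights,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\big|\E\,\Delta_R(\wh\omega)-\Vol(\wh\omega)\big|=0.
\]
For normal classes, $\E\,\Delta(\wh\omega)-\Vol(\wh\omega)\to0$.
\end{theorem}

It is known that a rule generalizes if its output carries little information, or can be compressed with little loss \citep{XR17,SGRS22}. Theorem~\ref{thm:law} supplies a converse.

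\begin{corollary}\label{cor:bits}
Under the conditions of Theorem~\ref{thm:law}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta_R(\wh\omega)\to0$ in probability for every $R<\infty$.
\item[(ii)] There are nonrandom finite sets $M_n\subset\R^d$ with $\log|M_n|=o(n)$ such that $\min_{v\in M_n}\|\Sigma^{1/2}(\wh\omega-v)\|\to0$ in probability.
\end{enumerate}
\end{corollary}

\subsection{Data-piling and imbalanced data}
Volatility fixes the size of the distortion, and the weights fix its shape. Put $u_i=y_ix_i^T\wh\omega-\mu^T\wh\omega$. By M1, we can order each class so that $u$ is nondecreasing and $a$ is nonincreasing. If $i$ has rank $j$ in class $y$, let $U_i$ be the average of the quantile function of $P_y^{\wh\omega}$ over $((j-1)/n_y,j/n_y)$. Thus $U$ is the plot that we would see without overfitting. Let $\iso$ denote least squares isotonic regression within each class. Finally, let $s_\pm$ be the mean of $u_i$ in class $\pm$, which is the outward shift of that class.

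\begin{theorem}\label{thm:shape}
Under the conditions of Theorem~\ref{thm:law},
\[
\inf_{\kappa\ge0}\ \frac1n\big\|u-\iso(U+\kappa a)\big\|_1\to0\quad\text{in probability}.
\]
If also $\sum_iy_ia_i=0$, then for every fixed $R<\infty$,
\[
\frac{n_+}n\,s_+=\frac{n_-}n\,s_-+o_P(1)\qquad\text{and}\qquad\frac{n_\pm}n\,s_\pm\ge\frac{\wh\rho}2\,\Delta_R(\wh\omega)-o_P(1).
\]
\end{theorem}

Each point is pushed outwards in proportion to its weight, subject to keeping the order. The hard-margin SVM pushes only the lowest points, and they pile up. DWD pushes every point. With free intercepts, the classes are shifted in inverse proportion to their sizes, however many hyperplanes are used. This extends the picture of \citet{LZZ25} beyond spherical normal classes and the Euclidean penalty.

\subsection{Euclidean regularization}
For the penalized DWSVM with $\Sigma=I_d$, the law holds for a single sample, with volatility replaced by the distance of the direction from its mean.

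\begin{theorem}\label{thm:variance}
Suppose that (A1) and (A2) hold with $\Sigma=I_d$. Let $\wh\omega$ minimize \eqref{eq:dwsvm} plus $\lambda\|\omega\|^2/2$, where $\alpha\in[0,1]$ and $C_{dwd},C_{svm},\lambda>0$ are fixed. For every $\eta>0$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\Pr\Big(\big|\Delta_R(\wh\omega)-\sqrt{d/n}\,\|\wh\omega-\E\wh\omega\|\big|>\eta\Big)=0.
\]
\end{theorem}

For spherical normal classes we know the shape of the test plot, so the training plot suffices. For a unit $\wh\omega$, let $Q_\pm$ be the empirical law of the projections in class $\pm$, centered at their sample mean. Define the observable quantity
\[
S^2=\sum_{y=\pm}\frac{n_y}n\,W_2^2\big(Q_y,N(0,1)\big).
\]
It is near $0$ for a standard normal pattern and equals $1$ under complete piling. Let $\theta$ be the angle between $\wh\omega$ and the Bayes direction $\mu$. The corresponding angle of the mean difference is asymptotically the acute angle $\theta_0$ with
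\[
\cos^2\theta_0=\frac{4\|\mu\|^2}{4\|\mu\|^2+d/n_++d/n_-}.
\]
Call a rule \textit{equivariant} if it commutes with orthogonal transformations of the data and is unchanged by translations.

\begin{theorem}\label{thm:angle}
Suppose that (A1) holds and the classes are $N_d(\pm\mu,I_d)$ with $\mu\ne0$. Every equivariant rule with $\|\wh\omega\|=1$ satisfies
\begin{align}
\Delta(\wh\omega)&\le\sqrt{d/n}\,\sin\theta+o_P(1),\label{eq:sin}\\
\cos^2\theta&\le\cos^2\theta_0\Big(1-\frac ndS^2\Big)+o_P(1).\label{eq:cos}
\end{align}
If it is a margin rule for $J(\omega)=\|\omega\|$, both relations are equalities.
\end{theorem}

\section{Example}\label{sec:example}
Figure~1 of \citet{QZ13} uses spherical normal classes with $d=300$, $n_+=200$, $n_-=50$ and $2\|\mu\|=2.7$. Table~\ref{tab:toy} evaluates Theorem~\ref{thm:angle} at these ratios. The shifts come from $s_\pm=(d/n_\pm)\cos\theta/(2\|\mu\|)+o_P(1)$, which follows from its proof.

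\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
Non-normality $S$ & Angle $\theta$ & Overfitting $\Delta$ & Majority shift & Minority shift\\
\hline
0.0 & $45^\circ$ & 0.78 & 0.39 & 1.56\\
0.2 & $46^\circ$ & 0.79 & 0.38 & 1.53\\
0.4 & $49^\circ$ & 0.83 & 0.36 & 1.45\\
0.6 & $54^\circ$ & 0.89 & 0.33 & 1.31\\
\hline
\end{tabular}
\caption{\small Limiting values for an equivariant Euclidean margin rule with a given $S$ and an acute angle. The entries are computed from the formulas and are not simulation results.}\label{tab:toy}
\end{table}

A more normal plot does mean a better direction. It does not mean that overfitting is absent. At these ratios, every such rule has $\Delta$ between $0.78$ and $1.10$ in the limit. Even with a perfectly normal pattern, the minority class appears more than $1.5$ standard deviations beyond its true position. A cutoff chosen from the training projections has to allow for this shift.

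\section{Conclusion}\label{sec:conclude}
Under (A1)--(A3), the sampling distribution of a direction sets a ceiling on its overfitting, and margin rules with spread weights attain it. Data-piling and the displacement of the minority class are two forms of the same distortion.

The results are asymptotic and give no rates. They concern the direction and the plots, and do not rank the misclassification rates of particular intercepts. Unequal covariance matrices, heavy tails and the regime $d/n\to\infty$ are not covered. We also do not know whether the condition of spread weights can be dropped for a general penalty.

\section*{Appendices}
\subsection*{Notation and standard facts}
Except in the proof of Lemma~\ref{lem:spread}, we replace $x_i$ by $\Sigma^{-1/2}x_i$ and write $w=\Sigma^{1/2}\omega$. This turns $J$ into another convex function. So we may take $\Sigma=I_d$, $\|\mu\|^2\le L$ and $\wh w\in B$, the unit ball. The letters $C,c$ denote positive constants, and $n$ is always large.

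Let $Z$ have rows $z_i^T$. Let $G\in\R^{n\times d}$, $g\in\R^d$ and $h\in\R^n$ have independent standard normal entries, independent of $Z$. For $\Cc\subset B$ put
\[
\Gc(\Cc)=n^{-1/2}\,\E\sup_{w\in\Cc}g^Tw\le\sqrt{d/n}.
\]
For $t\in\R^n$, let $P(t)$ be the pair of empirical laws of its entries in the two classes. Let $P^w$ be the pair of laws of $w^Tz_\pm$. For two pairs write $W^2=\sum_y(n_y/n)W_2^2$. Then $\sqrt n\,W(P(t),P(t'))$ is the minimum of $\|t-t'\|$ over within-class permutations of $t'$. We use four standard facts.

\medskip\noindent\textbf{F1.} Under (A2), $\E\exp(|w^Tz_\pm|/C)\le2$ for all $w\in B$, and $\max_i|\,\|z_i\|^2/d-1|\to0$ in probability. In the Poincar\'e case, both follow from exponential concentration \citep{GM83}. In the log-concave case, the first is Borell's lemma, and the second holds because the Poincar\'e constant is at most $C\log d$ \citep{Kl23}. For independent coordinates, use Bernstein's inequality and the fourth moment of $\|z_i\|^2-d$.

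\medskip\noindent\textbf{F2.} By F1 and Theorem~3.3 of \citet{ALPT11}, there is $\delta>0$ such that the event
\[
\Ec=\big\{d\|a\|^2/2\le\|Z^Ta\|^2\le2d\|a\|^2\text{ for all $a$ with at most $\delta n$ nonzero entries}\big\}
\]
has probability tending to one. Splitting a vector into sparse blocks shows that $\|Z\|\le C\sqrt n$ on $\Ec$.

\medskip\noindent\textbf{F3.} The laws on $\R$ with $\E e^{|X|/C}\le2$ form a $W_2$-compact set. Hence the following hold uniformly over this set. Weak closeness implies $W_2$-closeness. The clipped law converges to the law as $R\to\infty$. The empirical law of $k$ draws converges to the law in mean square $W_2$-distance as $k\to\infty$.

\medskip\noindent\textbf{F4.} The comparison theorem of \citet{Go85} gives the following; see also \citet{TOH15}. Let $s$ range over a compact set and $a$ over the unit sphere of $\R^n$. Let $e(s)\in B$ and $\psi(s,a)\in\R$ be continuous. Put
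\[
X=a^TGe(s)+\psi(s,a),\qquad Y=\|e(s)\|\,h^Ta+g^Te(s)+\psi(s,a).
\]
Then $\E\max_s\min_aX\le\E\max_s\min_aY+1$, and the same holds for $\max_a\min_s$. The added $1$ accounts for the term $\|e(s)\|N(0,1)$ that equalizes the variances.

\medskip
We need two consequences of F4. Let $E\subset B$ be compact, and let $D_e(t)$ be continuous in $(e,t)$ and $1$-Lipschitz in $t$. Since $D_e(x)=\sup_t\min_{\|a\|=1}\{D_e(t)+a^T(x-t)\}$, we can apply F4 with $s=(e,t)$ and let the range of $t$ grow. This gives
\begin{equation}\label{eq:G1}
\E\sup_{e\in E}D_e(Ge)\le\E\sup_{e\in E}\big\{D_e(\|e\|h)+g^Te\big\}+1.
\end{equation}
Next, let $E\subset rB$ with $r\le1$, and let both $E$ and $\Pi\subset\R^n$ be compact and convex. Then
\begin{equation}\label{eq:G2}
\E\min_{e\in E}\dist(Ge,\Pi)\le\big\{\E\dist(rh,\Pi)-\sqrt n\,\Gc(E)\big\}_++2.
\end{equation}
Indeed, by the minimax theorem, the minimum is the positive part of
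\[
\Xi=\max_{\|a\|=1}\min_{e\in E}\Big\{a^TGe-\max_{p\in\Pi}a^Tp\Big\}.
\]
By F4, $\E\Xi\le\E\min_e\{\dist(\|e\|h,\Pi)+g^Te\}+1$. Choose $e$ to minimize $g^Te$, so that it is independent of $h$. The function $s\mapsto\E\dist(sh,\Pi)$ is even and convex, so we may replace $\|e\|$ by $r$. Finally, $\Xi$ is $1$-Lipschitz in $G$, so $\E\Xi_+\le(\E\Xi)_++1$.

\subsection*{Proof of Lemma \ref{lem:spread}}
We work on $\Ec$.

(i) The weights are bounded above by a constant. One class has $y\beta_0\le0$. At least half of its members have $y_ix_i^T\wh\omega\le C$, because $\|Z\Sigma^{1/2}\wh\omega\|\le C\sqrt n$. Their weights are at least $\alpha|V'_{C_{dwd}}(C)|>0$. Hence $\wh\rho\ge c$.

(ii) If $\wh\omega=0$, take equal weights. Otherwise scale $\wh\omega$ to unit length. By M2, and then by M1 and Chebyshev's sum inequality in each class,
\[
\Big\|\sum_ia_iy_ix_i\Big\|=\sum_ia_iy_ix_i^T\wh\omega\le C\sum_ia_i,
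\]
since both class means of $y_ix_i^T\wh\omega$ are bounded. So $\|Z^Ta\|\le C\sum_ia_i$. Let $a'$ retain the $\lfloor\delta n\rfloor$ largest entries of $a$. Then $\|a-a'\|\le\sum_ia_i/\sqrt{\delta n}$, and
\[
\sqrt{d/2}\,\|a'\|\le\|Z^Ta\|+\|Z\|\,\|a-a'\|\le C\sum_ia_i.
\]
Thus $\sqrt n\|a\|\le C\sum_ia_i$.\hfill\qed

\subsection*{Reduction to normal noise}
A projection of non-normal data need not be close to normal. We cover $B$ by a small number of convex cells, in each of which a projection is a fixed projection plus normal noise. \citet{YLTL26} proposed such a description for the score of a smooth convex estimator; see also \citet{ZLTL26}. For independent coordinates, a dissection of the parameter set was used by \citet{OT18}. We prove the version needed here.

\begin{lemma}\label{lem:cells}
Put $\eps_n=d^{-1/100}$. There are a seminorm $N$, with $N(e)\ge|\mu^Te|$ and $\E N(g)\le d^{\,0.18}$, and at most $\exp(n^{2/5})$ nonrandom points $m\in B$, such that the cells
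\[
T_m=\big\{w\in B:\ N(w-m)\le\eps_n,\ \ 0\le m^T(w-m)\le\eps_n\big\}
\]
cover $B$. Moreover, for every fixed $k$ and $z=z_\pm$, the bounded Lipschitz distance between the laws of
\[
(w_l^Tz)_{l\le k}\qquad\text{and}\qquad\big(m^Tz+(w_l-m)^Tg\big)_{l\le k}
\]
tends to zero, uniformly in $m$ and in $w_1,\dots,w_k\in T_m$.
\end{lemma}

Note that $\|m\|^2+\|w-m\|^2\le\|w\|^2\le1$ for $w\in T_m$.

\begin{proof}
Let $\Lambda(\vartheta)=\log\E e^{\vartheta^Tz}$, and let $\Ks_j=\nabla^j\Lambda(0)$ be the $j$th cumulant tensor. Put $b_j=\sup_{v\in B}\|\Ks_j(v,\cdot)\|_F$.

\textit{Step 1: $b_j\le C_j(\log d)^{j/2}$.} For independent coordinates, $\Ks_j$ is diagonal with bounded entries, and the claim is immediate. Otherwise let $C_P\le C\log d$ be the Poincar\'e constant. We use Appell polynomials; for much sharper estimates in the log-concave case, see \citet{BK26} and \citet{BKL26}. For a symmetric tensor $A$ of order $k$, put
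\[
p_A(x)=\big\langle A,\nabla_\vartheta^k\,e^{\vartheta^Tx-\Lambda(\vartheta)}\big|_{\vartheta=0}\big\rangle.
\]
Let $e_l$ be the standard basis vectors. For $k\ge1$, differentiation gives
\[
\E p_A(z)=0,\qquad\partial_lp_A=k\,p_{A(e_l,\cdot)},\qquad\E\{v^Tz\,p_A(z)\}=\langle\Ks_{k+1}(v,\cdot),A\rangle.
\]
Applying the Poincar\'e inequality $k$ times yields $\E p_A^2\le C_P^k(k!)^2\|A\|_F^2$. By Cauchy--Schwarz, $b_{k+1}\le k!\,C_P^{k/2}$.

\textit{Step 2.} For $j\ge3$ define the seminorm $N_j(e)=\sup_{v_1,\dots,v_{j-1}\in B}\Ks_j(e,v_1,\dots,v_{j-1})$. We claim that
\begin{equation}\label{eq:Nj}
\E N_j(g)\le C_j\,b_j\,d^{1/6}.
\end{equation}
For $j=3$, $N_3(g)$ is the operator norm of $\sum_lg_lA_l$, where $A_l=\Ks_3(e_l,\cdot,\cdot)$. Its mean is at most $\{2\|\sum_lA_l^2\|\log(2d)\}^{1/2}$ \citep[Theorem~4.1.1]{Tr15}, and $\|\sum_lA_l^2\|=b_3^2$.

For $j\ge4$, \eqref{eq:Nj} is a bound of the type of \citet{La06}. We use the smoothing argument of \citet{AA25}. Put $k=j-1$ and $\tau=d^{1/k}$. For $v=(v_1,\dots,v_k)\in B^k$, let $\nu_v$ be the joint law of independent $Y_l\sim N_d(v_l,I_d/\tau)$. Its Kullback--Leibler divergence from $\nu_0$ is at most $k\tau/2$. The vector $F=\Ks_j(\cdot,Y_1,\dots,Y_k)$ has mean $\Ks_j(\cdot,v_1,\dots,v_k)$. Expanding according to the set of arguments in which the noise is used,
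\[
\E_{\nu_v}\|F\|^2\le(2^k-1)b_j^2+\tau^{-k}\|\Ks_j\|_F^2\le2^kb_j^2.
\]
For $s>0$, the Donsker--Varadhan inequality now gives
\[
sN_j(g)-s^22^{k-1}b_j^2-k\tau/2\le\log\E_{\nu_0}\exp\big(sg^TF-s^2\|F\|^2/2\big).
\]
The right side has nonpositive mean over $g$, by Jensen's inequality. Optimizing $s$ gives $\E N_j(g)\le b_j(2^kk\tau)^{1/2}$. Since $k\ge3$, this proves \eqref{eq:Nj}.

\textit{Step 3: the cells.} Let $N(e)$ be $|\mu^Te|$ plus the sum of $N_j(e)$ over both classes and $3\le j\le j_n$. If $j_n\to\infty$ slowly enough, then $\E N(g)\le d^{\,0.18}$. The dual Sudakov inequality \citep[Section~3.3]{LT91} covers $B$ by
\[
\exp\{C(\E N(g)/\eps_n)^2\}\le\exp(Cd^{\,0.38})
\]
balls of $N$-radius $\eps_n/2$. Let $E$ be the intersection of $B$ with one of them, and let $m$ be its point of least Euclidean norm. By convexity, $m^T(w-m)\ge0$ on $E$. So the points of $E$ with $m^T(w-m)\le\eps_n$ lie in $T_m$. Repeat with $E\cap\{m^T(w-m)\ge\eps_n\}$ in place of $E$. Each repetition raises the least squared norm by at least $2\eps_n$, so there are at most $1+1/\eps_n$ rounds. This gives the cover.

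\textit{Step 4.} Both vectors in the lemma are centered. Their covariances differ entrywise by at most $2\eps_n$. Their joint cumulants of order $3\le j\le j_n$ are $\Ks_j(w_{l_1},\dots,w_{l_j})$ and $\Ks_j(m,\dots,m)$, and these differ by at most $j\eps_n$. Both have uniformly bounded exponential moments. Along any sequence of choices, a subsequence therefore converges to two laws that have the same moments and are determined by them. This proves uniform closeness.
\end{proof}

Call $f:B\times\R^n\to\R$ \textit{admissible} with constant $K$ if it is $K$-Lipschitz in $w$ and
\[
n|f(w,t)-f(w,t')|\le K(1+|t_i|+|t_i'|)\,|t_i-t_i'|,\qquad n\{f(w,t)-f(w,t^{(i)})\}\ge-K.
\]
Here $t'$ differs from $t$ only in entry $i$, and $t^{(i)}$ is $t$ with entry $i$ set to zero. The next proof uses the Lindeberg method for free energies, as in \citet{HL23} and \citet{MS22}.

\begin{lemma}\label{lem:transfer}
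Fix $K,\eta>0$. There is $c>0$ such that the following holds for all large $n$, uniformly over admissible $f$ and nonempty compact $\Cc\subset B$. There is a number $\bar f$ with
\[
\Pr\Big(\big|\min_{w\in\Cc}f(w,Zw)-\bar f\big|>\eta,\ \Ec\Big)\le e^{-c\sqrt n}.
\]
If $\Cc\subset T_m$, then also $|\min_{w\in\Cc}f(w,Zm+G(w-m))-\bar f|\le\eta$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $t_i(w)$ be $z_i^Tw$ or, when $\Cc\subset T_m$, the $i$th entry of $Zm+G(w-m)$. We allow either choice in each row. On $\Ec$, and when $\|G\|\le C\sqrt n$ if $G$ is used, $f(w,t(w))$ is $C$-Lipschitz in $w$. At a cost of $\eta/4$, we can thus replace $\Cc$ by a nonrandom subset $\Cc'$ with $\log|\Cc'|\le Cn$. Put
\[
\Phi=-\tau^{-1}\log\sum_{w\in\Cc'}\exp\{-\tau nf(w,t(w))\}.
\]
Choose the constant $\tau$ so that $\Phi/n$ is within $\eta/4$ of the minimum over $\Cc'$. It suffices to show that $\Phi/n$ concentrates, and that its mean changes by $o(1)$ when the rows are exchanged.

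Let $\Phi_i$ be $\Phi$ with $t_i$ set to zero, and let $\langle\cdot\rangle$ average over $\Cc'$ with the corresponding normalized exponential weights. Put $\chi_w(s)=n\{f|_{t_i=s}-f|_{t_i=0}\}$. These objects do not depend on row $i$. We have
\[
\Phi-\Phi_i=-\tau^{-1}\log X,\qquad X=\big\langle e^{-\tau\chi_w(t_i(w))}\big\rangle\in(0,e^{\tau K}].
\]
By Jensen's inequality, $|\Phi-\Phi_i|\le2K(1+\langle t_i(w)^2\rangle)$. So F1 gives
\begin{equation}\label{eq:mom}
\E\big(|\Phi-\Phi_i|^p\mid\text{other rows}\big)\le(Cp^2)^p,\qquad p\ge1.
\end{equation}

\textit{Concentration.} Reveal the rows one at a time, and let $D_i$ be the martingale differences of $\Phi$. By \eqref{eq:mom}, $\E\{\exp(2c|D_i|^{1/2})\mid\text{past}\}\le C$. For $s=c/\sqrt n$ we have $s\min(D_i,n)\le c|D_i|^{1/2}$. Taylor's formula then gives $\E\{e^{s\min(D_i,n)}\mid\text{past}\}\le1+Cs^2$. The same holds for $-D_i$. Therefore
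\[
\Pr(|\Phi-\E\Phi|>\eta n/4)\le Cne^{-2c\sqrt n}+Ce^{-c\eta\sqrt n/4}.
\]

\textit{Means.} Given the other rows, $\E X^k$ is an average, over $w_1,\dots,w_k\in\Cc'$, of $\E\prod_l\exp\{-\tau\chi_{w_l}(t_i(w_l))\}$. These integrands are uniformly bounded, and uniformly Lipschitz on bounded sets. By Lemma~\ref{lem:cells}, exchanging row $i$ changes $\E X^k$ by $o(1)$, uniformly. For $0<\xi<1$, \eqref{eq:mom} gives
\[
\E|\log X-\log\max(X,\xi)|\le C/|\log\xi|.
\]
Also, $\log\max(x,\xi)$ is a uniform limit of polynomials on $[0,e^{\tau K}]$. Hence one exchange changes $\E\Phi$ by $o(1)$, and $n$ exchanges change it by $o(n)$.
\end{proof}

\subsection*{Which plots a set of directions can produce}
Let $P_{m,r}$ be the pair of laws of $m^Tz_\pm+rN(0,1)$, with independent terms. By Lemma~\ref{lem:cells}, F3 and a finite grid in $r$, uniformly in $m$,
\begin{equation}\label{eq:Pmr}
\sup_{w\in T_m}W(P^w,P_{m,\|w-m\|})\to0,\qquad\E\sup_{0\le r\le1}W\big(P(Zm+rh),P_{m,r}\big)\to0.
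\end{equation}
The next lemma says that a set cannot produce a distortion larger than its width. The one after it is a partial converse for convex sets.

\begin{lemma}\label{lem:upper}
Fix $R<\infty$ and $\eta>0$. Uniformly over nonempty $\Cc\subset B$,
\[
\Pr\Big(\sup_{w\in\Cc}\Delta_R(w)>\Gc(\Cc)+\eta,\ \Ec\Big)\le e^{-c\sqrt n}.
\]
For normal classes this also holds with $R=\infty$.
\end{lemma}

\begin{proof}
By continuity and a union bound over the cells, we may assume that $\Cc$ is a compact subset of some $T_m$. The function $f(w,t)=-W^2([P(t)]_R,[P^w]_R)$ is admissible. Indeed, it is $4R$-Lipschitz in $w$, and changing $t_i$ to $t_i'$ changes it by at most $4R\,|[t_i]_R-[t_i']_R|/n$.

Condition on $Z$ and apply \eqref{eq:G1} with $E=\Cc-m$ and
\[
D_e(t)=\sqrt n\,W\big([P(Zm+t)]_R,[P^{m+e}]_R\big).
\]
By \eqref{eq:Pmr}, the conditional mean of $n^{-1/2}\sup_eD_e(Ge)$ is at most $\Gc(\Cc)+o_P(1)$. Its conditional variance is at most $1/n$. So it is at most $\Gc(\Cc)+\eta/2$ with probability greater than $1/2$. Lemma~\ref{lem:transfer}, with tolerance $\eta^2/8$, gives the claim.

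For normal classes, apply \eqref{eq:G1} directly with $G=Z$ and $D_w(t)=\sqrt n\,W(P(t),P^w)$. Then use Gaussian concentration.
\end{proof}

For $q\in\R^n$, let $\Pi_q$ be the convex hull of its within-class permutations.

\begin{lemma}\label{lem:lower}
Fix $R<\infty$ and $\eta>0$. Let $\Cc\subset T_m\cap\{\|w-m\|\le r\}$ be nonempty, compact and convex, with $r\le1$. Let $q\in[-R,R]^n$ satisfy $W(P(q),P_{m,r})\le\Gc(\Cc)$. Uniformly over these choices,
\[
\Pr\Big(\min_{w\in\Cc}\dist(Zw,\Pi_q)>\eta\sqrt n,\ \Ec\Big)\le e^{-c\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $f(t)=\dist^2(t,\Pi_q)/n$. Then $n\,\partial f/\partial t_i=2(t_i-p_i)$, where $p$ is the projection of $t$ on $\Pi_q$ and $|p_i|\le R$. Hence $n\{f(t)-f(t^{(i)})\}\ge t_i^2-2R|t_i|\ge-R^2$, and $f$ is admissible. Next,
\[
n^{-1/2}\dist(Zm+rh,\Pi_q)\le W\big(P(Zm+rh),P_{m,r}\big)+\Gc(\Cc).
\]
Apply \eqref{eq:G2} conditionally on $Z$, with $E=\Cc-m$ and $\Pi=\Pi_q-Zm$. With \eqref{eq:Pmr}, it gives
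\[
\E\min_{w\in\Cc}\dist\big(Zm+G(w-m),\Pi_q\big)=o(\sqrt n).
\]
Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:ceiling}}
By Kantorovich duality for the quadratic cost \citep[Theorem~5.10]{Vi09}, there is a continuous function $\varphi$ on $B$ with
\begin{equation}\label{eq:dual}
\E\sup_{w\in B}\{n^{-1/2}g^Tw-\varphi(w)\}=0,\qquad\E\varphi(\wh w)\le\Vol(\wh w)+1/n.
\end{equation}
The first relation implies that $\varphi\ge0$, and that $\Gc(\{\varphi\le s\})\le s$ for every nonempty level set.

Fix $\eta>0$. Apply Lemma~\ref{lem:upper} to $B$ and to the boundedly many sets $\{\varphi\le k\eta\}$ with $k\eta\le\sqrt{d/n}+\eta$. With probability tending to one,
\[
\Delta_R(w)\le\varphi(w)+2\eta\quad\text{for all }w\in B.
\]
Evaluate at $\wh w$ and take expectations. The exceptional event contributes $o(1)$, because $\Delta_R\le2R$. In the normal case with $R=\infty$, use instead that $\Delta\le1+\|Z\|/\sqrt n$ is bounded in $L^2$.\hfill\qed

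\subsection*{Proof of Theorems \ref{thm:law} and \ref{thm:shape}}
The idea is that a margin rule which left some of the available distortion unused could be improved, contrary to M2. Fix $\eps,\rho\in(0,1)$. Let $R\ge1/(\eps\rho)$ be fixed and large enough, depending only on $\eps$, $\rho$ and $L$. In this proof, $C$ does not depend on $\eps$, $\rho$ or $R$.

\textit{Step 1: local widths.} For $w\in B$ with $J(w)<\infty$, let $T_m$ be the first cell that contains $w$. Let $r$ be $\|w-m\|$ rounded up to a multiple of $1/n$. Define
\[
\Cc(w)=\{w'\in T_m:\ \|w'-m\|\le r,\ J(w')\le J(w)\},\qquad k(w)=\lfloor\Gc(\Cc(w))/\eps\rfloor.
\]
Note that $k\eps\le C$. Group the points $w$ by the value of $(m,r,k)$. The groups are nonrandom Borel sets, and there are at most $\exp(2n^{2/5})$ of them.

Within a group $A$, the sets $\Cc(w)$ are nested, compact and convex, and their union contains $A$. Let $\Cc_A$ be their intersection. Monotone convergence of the support functions gives
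\[
\Gc(A)\le(k+1)\eps,\qquad\Gc(\Cc_A)\ge k\eps.
\]
Each variable $n^{-1/2}\sup_{w\in A}g^Tw-\Gc(A)$ is centered and sub-Gaussian with variance proxy $1/n$. Their maximum over all groups therefore has mean $o(1)$. This holds under every coupling of $g$ with $\wh w$, so
\begin{equation}\label{eq:volk}
\Vol(\wh w)\le\E\{k(\wh w)+1\}\eps+o(1).
\end{equation}

\textit{Step 2: a good event.} Apply Lemma~\ref{lem:upper}, with tolerance $\eps$, to every group. Apply Lemma~\ref{lem:lower}, with tolerance $\eps\rho$, to every $\Cc_A$ and every $q$ that meets its hypothesis and has entries in $\eps\mathbb Z\cap[-R-1,R+1]$. There are only polynomially many sets $\Pi_q$. So all these conclusions and $\Ec$ hold together with probability tending to one. We work on this event, intersected with $\{\wh\rho\ge\rho\}$.

Let $A$ be the group of $\wh w$, with index $(m,r,k)$. Scale the weights so that $\|a\|=\sqrt n$. Then $\rho n\le\sum_ia_i\le n$. Put $u=Z\wh w$ and $t=[u]_R$. Order the classes as in Theorem~\ref{thm:shape}, and call a vector \textit{monotone} if it is nondecreasing in each class.

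Among all pairs $P(s)$, $s\in\R^n$, the closest to $P^{\wh w}$ is $P(U)$. By F3 and \eqref{eq:Pmr}, each of $P(U)$, $[P(U)]_R$, $[P^{\wh w}]_R$ and $P_{m,r}$ is thus within $\eps/2$ of $P^{\wh w}$. Since $t$ and $U$ are monotone,
\begin{equation}\label{eq:tU}
\big|\Delta_R(\wh w)-n^{-1/2}\|t-U\|\big|\le\eps,\qquad\Delta_R(\wh w)\le(k+2)\eps.
\end{equation}

\textit{Step 3: a competing plot.} Isotonic regression preserves class sums. Hence
\[
\|\iso(U+\kappa a)-U\|\ge\kappa\sum_ia_i/\sqrt n\ge\kappa\rho\sqrt n.
\]
The left side is continuous in $\kappa$ and vanishes at zero. So there is $\kappa\in[0,C/\rho]$ such that
\[
q^*=\iso(U+\kappa a)\qquad\text{satisfies}\qquad\|q^*-U\|=(k-2)_+\,\eps\sqrt n.
\]
We claim that
\begin{equation}\label{eq:key}
\|t-q^*\|^2\le C\eps n.
\end{equation}
For $k\le2$, this follows from \eqref{eq:tU}. Suppose that $k>2$. Let $q$ be $[q^*]_R$ with its entries rounded up to multiples of $\eps$. Clipping is a contraction, so
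\[
W(P(q),P_{m,r})\le\eps+(k-2)\eps+\eps\le\Gc(\Cc_A).
\]
By Step 2, some $w'\in\Cc_A$ has $\dist(Zw',\Pi_q)\le\eps\rho\sqrt n$. The vectors $a$ and $q$ are oppositely ordered in each class. By the rearrangement inequality, $a^Tp\ge a^Tq$ for all $p\in\Pi_q$. Moreover, $J(w')\le J(\wh w)$ and $|\mu^T(w'-\wh w)|\le2\eps_n$. Thus M2 gives
\begin{equation}\label{eq:opt}
a^Tq\le a^TZw'+\eps\rho n\le a^Tu+(\eps\rho+2\eps_n)n.
\end{equation}

Every monotone $s$ with $\|s\|\le C\sqrt n$ satisfies
\begin{equation}\label{eq:clip}
a^Ts\le a^T[s]_R+Cn/R.
\end{equation}
Indeed, at most $Cn/R^2$ entries exceed $R$. They lie in the upper half of their class, where $a_i\le(2n/n_y)^{1/2}\le C$. Their sum is at most $\|s\|^2/R$.

Apply \eqref{eq:clip} to $q^*$ and to $u$, and use $[q^*]_R\le q$. With \eqref{eq:opt}, this gives $a^T(q^*-t)\le C\eps\rho n$. Now $q^*$ is the projection of $U+\kappa a$ on the convex cone of monotone vectors, and $t$ lies in that cone. Therefore
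\begin{align*}
\|t-q^*\|^2&\le\|t-U-\kappa a\|^2-\|q^*-U-\kappa a\|^2\\
&=\|t-U\|^2-\|q^*-U\|^2+2\kappa\,a^T(q^*-t)\\
&\le\{(k+3)^2-(k-2)^2\}\eps^2n+C\eps n\ \le\ C\eps n.
\end{align*}
This proves \eqref{eq:key}.

\textit{Step 4: conclusions.} By \eqref{eq:tU} and \eqref{eq:key}, on the good event,
\begin{equation}\label{eq:low}
\Delta_R(\wh w)\ge(k+1)\eps-C\sqrt\eps\ge\Gc(\Cc(\wh w))-C\sqrt\eps.
\end{equation}
Combining this with \eqref{eq:volk},
\[
\E\,\Delta_R(\wh w)\ge\Vol(\wh w)-C\sqrt\eps-C\,\Pr(\wh\rho<\rho)-o(1).
\]
The weights are spread, so the error can be made arbitrarily small by the choice of $\eps$ and $\rho$. Together with Theorem~\ref{thm:ceiling} and $\Delta\ge\Delta_R$, this proves Theorem~\ref{thm:law}.

Since $\|u-t\|_1\le\|u\|^2/R$, \eqref{eq:key} also gives $n^{-1}\|u-q^*\|_1\le C\sqrt\eps$. This proves the first part of Theorem~\ref{thm:shape}. The class sums of $U$ are zero. So, if $\sum_iy_ia_i=0$, both class sums of $q^*$ equal $\kappa\wh\rho n/2$, and
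\[
|n_\pm s_\pm/n-\kappa\wh\rho/2|\le C\sqrt\eps.
\]
Finally, $\iso$ is a contraction, so $\kappa\ge(k-2)\eps\ge\Delta_R(\wh w)-4\eps$. As $\Delta_R$ is nondecreasing in $R$, the second part follows for every fixed $R$.\hfill\qed

\subsection*{Proof of Corollary \ref{cor:bits}}
By Theorems~\ref{thm:ceiling} and~\ref{thm:law}, (i) is equivalent to $\Vol(\wh w)\to0$. Suppose that (ii) holds. After projecting $M_n$ on $B$,
\[
\Vol(\wh w)\le\{(d/n)\,\E\dist^2(\wh w,M_n)\}^{1/2}+(2\log|M_n|/n)^{1/2}\to0.
\]
Conversely, suppose that $s_n=\{\Vol(\wh w)+1/n\}^{1/2}\to0$. Take $\varphi$ from \eqref{eq:dual}. The set $\{\varphi\le s_n\}$ contains $\wh w$ with probability at least $1-s_n$, and it has $\Gc\le s_n$. By Sudakov's inequality \citep[Section~3.3]{LT91}, it is covered by $\exp(Cns_n)$ Euclidean balls of radius $\sqrt{s_n}$. Their centers form $M_n$.\hfill\qed

\subsection*{Proof of Theorem \ref{thm:variance}}
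Comparison with the objective at zero bounds $\|\wh\omega\|$ by a constant. After rescaling by that constant, $\wh w\in B$. The objective, minimized over the intercepts, is $\lambda'$-strongly convex for a fixed $\lambda'>0$. The solution is a multiple of $\sum_ia_iy_ix_i$. It is therefore a margin rule for $J=\|\cdot\|$, with equal weights if $\wh w=0$, and Lemma~\ref{lem:spread}(ii) applies. Put $v=\E\wh w$.

Lemma~\ref{lem:upper}, applied to the intersections of $B$ with a grid of balls about $v$, gives
\[
\Delta_R(\wh w)\le\sqrt{d/n}\,\|\wh w-v\|+o_P(1).
\]

For the lower bound, take $w$ with cell $T_m$. Let $g'$ be the projection of $g$ on $m^\perp$, and put $\xi=g'/\|g'\|$. Since $\E N(g')\le\E N(g)\le d^{\,0.18}$, we have $N(\xi)\le\eps_n$ with probability tending to one. In that case $m+\|w-m\|\xi\in\Cc(w)$. Also, $m\in\Cc(w)$ always. Hence, uniformly in $w$,
\[
\Gc(\Cc(w))\ge\sqrt{d/n}\,\|w-m\|-o(1).
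\]
Now $\|\wh w-m\|^2\ge\|\wh w-v\|^2-2(\wh w-v)^T(m-v)$. By \eqref{eq:low}, it remains to prove that
\begin{equation}\label{eq:conc}
\max_m|(\wh w-v)^T(m-v)|\to0\quad\text{in probability}.
\end{equation}

Both losses are nonnegative and grow linearly on the left, and both classes have size of order $n$. So on $\Ec$, the optimal intercept of each hyperplane with positive weight lies in a fixed interval. Let $f(w,t)$ be the penalized objective with $t$ in place of $Zw$, minimized over intercepts in that interval. This function is admissible. Indeed, the losses are Lipschitz and nonnegative, and the $i$th loss is bounded when $t_i=0$.

For a unit vector $b$ and $0\le s\le1$, put $F(s)=\min_{w\in B}\{f(w,Zw)+s\,b^Tw\}$. On $\Ec$, strong convexity gives
\[
s\,b^T\wh w-s^2/(2\lambda')\le F(s)-F(0)\le s\,b^T\wh w.
\]
Fix $\eta>0$ and take $s>0$ small. Lemma~\ref{lem:transfer}, applied to $F(s)$ and $F(0)$, shows that on $\Ec$ the variable $b^T\wh w$ is within $\eta$ of a constant, except with probability $2e^{-c\sqrt n}$. As $\wh w$ is bounded, that constant is within $\eta+o(1)$ of $b^Tv$, uniformly in $b$. A union bound over the directions of the vectors $m-v$ proves \eqref{eq:conc}.\hfill\qed

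\subsection*{Proof of Theorem \ref{thm:angle}}
The set of points of $B$ within distance $s$ of the line through $\mu$ has $\Gc\le s\sqrt{d/n}+n^{-1/2}$. Lemma~\ref{lem:upper}, with $R=\infty$ and a grid in $s$, gives \eqref{eq:sin}.

By equivariance, $\wh w=\cos\theta\,\mu/\|\mu\|+\sin\theta\,\xi$, where $\xi$ can be taken uniform on the unit sphere of $\mu^\perp$ and independent of $\theta$. Couple $g$ so that its component in $\mu^\perp$ has direction $\xi$ and an independent length, and its component along $\mu$ is independent of everything else. This gives
\[
\Vol(\wh w)\ge\sqrt{d/n}\,\E\sin\theta-o(1).
\]
For a Euclidean margin rule, Lemma~\ref{lem:spread}(ii) and Theorem~\ref{thm:law} show that $\Delta-\sqrt{d/n}\sin\theta$ has mean at least $-o(1)$. Its positive part tends to zero in mean, by \eqref{eq:sin} and boundedness in $L^2$. So it tends to zero, and \eqref{eq:sin} is an equality.

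To obtain \eqref{eq:cos}, put $\pi_\pm=n_\pm/n$ and $b=d/n_++d/n_-$. Let $D$ be the difference of the class means, and put $\gamma=\wh w^TD/\|D\|$. Then
\[
\|D\|^2=4\|\mu\|^2+b+o_P(1),\qquad\mu^TD/\|\mu\|=2\|\mu\|+o_P(1).
\]
The grand mean $\bar x$, the vector $D$ and the within-class residuals are independent, and $\wh w$ does not depend on $\bar x$. Hence
\[
\pi_+s_+-\pi_-s_-=\wh w^T(\bar x-\E\bar x)=o_P(1).
\]
Given $D$, the component of $\wh w$ in $D^\perp$ is spherically symmetric. Its inner product with $\mu/\|\mu\|$ is therefore $o_P(1)$. It follows that
\[
\cos\theta=\gamma\cos\theta_0+o_P(1),\qquad s_++s_-=\wh w^T(D-2\mu)=\gamma\sqrt b\,\sin\theta_0+o_P(1).
\]
Since $\pi_+\pi_-b=d/n$,
\[
\pi_+s_+^2+\pi_-s_-^2=\pi_+\pi_-(s_++s_-)^2+(\pi_+s_+-\pi_-s_-)^2=(d/n)\gamma^2\sin^2\theta_0+o_P(1).
\]
A squared Wasserstein distance is the squared difference of the means plus the squared distance between the centered laws. So $\Delta^2=S^2+\pi_+s_+^2+\pi_-s_-^2$, and
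\[
\Delta^2-(d/n)\sin^2\theta=S^2-(d/n)(1-\gamma^2)+o_P(1).
\]
Thus \eqref{eq:sin} gives $\gamma^2\le1-nS^2/d+o_P(1)$, with equality for Euclidean margin rules. Multiplying by $\cos^2\theta_0$ completes the proof.\hfill\qed

\end{document}
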